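\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\eps}{\epsilon}

\title{Fairness in Streaming Submodular Maximization with Unknown Proportions: Tight Algorithms and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary is proportionally fair if each group's share of it matches that group's share of the data. Streaming algorithms for fair submodular maximization need these shares before the first element arrives, although the shares are determined only when the last one does. We ask: \textit{What does it cost to be fair to a population that has not yet been counted?} We determine this cost for summaries of size $k$ and $C$ groups. For fixed $C$ there is no loss in approximation: one pass and $k\operatorname{polylog}k$ memory give the optimal ratio $1/2-\eps$ for monotone objectives. Even with known shares, the previous algorithm for this ratio used memory exponential in $k$. For general $C$ the loss is polynomial. With polynomial memory and time per element, the best one-pass ratio is $\tilde\Theta(\max\{k^{-1/2},C^{-1/3}\})$, whereas two passes give a constant. We find the whole trade-off between resources and approximation up to a logarithmic factor, with an algorithm that also handles non-monotone objectives. A polynomial loss persists under unlimited computation, even for maximum coverage.
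\end{abstract}

\section{Introduction}

A standard way to summarize a dataset that does not fit in memory is to maximize a submodular function while the data streams by. Such a summary can leave out whole demographic groups. To prevent this, El Halabi, Mitrovi\'c, Norouzi-Fard, Tardos and Tarnawski~\cite{source} introduced fair streaming submodular maximization. The $n$ elements are divided into color classes $V_1,\dots,V_C$. A solution has at most $k$ elements, of which between $\ell_c$ and $u_c$ have color $c$. They reduced the problem to a matroid constraint and obtained constant-factor one-pass algorithms for monotone objectives.

Their algorithms take the bounds $\ell_c,u_c$ as input at the start of the stream, and so do all later ones that we know of. But the notions of fairness that motivate the model, such as statistical parity and proportional representation, define the bounds from the frequencies $|V_c|/n$. Three of the four applications in~\cite{source} set them in this way. The frequencies are known only at the end of the stream. For these notions, the existing algorithms therefore need \emph{two} passes: one to count and one to select. Data that cannot be stored cannot be read twice.

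We study the problem in a single pass. Our algorithms work with \emph{late bounds}, that is, arbitrary bounds announced after the stream has ended. Our hardness results hold already for the \emph{proportional bounds}
\begin{equation}\label{eq:prop}
\ell_c=\lfloor k|V_c|/n\rfloor,\qquad u_c=\lceil k|V_c|/n\rceil .
\end{equation}

\subsection{Our contribution}

\paragraph{Few colors} For fixed $C$ and $\eps$, we give a deterministic $(1/2-\eps)$-approximation for monotone objectives with late bounds, using $k\operatorname{polylog}k$ memory (Theorem~\ref{thm:few}). The ratio is optimal even for one color~\cite{FNSZ}. The result is new for known bounds as well. There, the ratio $1/2-\eps$ was available with $k^{O(k)}$ memory~\cite{source,HKMY}, and near-linear memory gave $0.3178$~\cite{source,FLNSZ}. Our memory is exponential in $C$, which is necessary for any constant ratio under~\eqref{eq:prop}.

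\paragraph{Many colors} Suppose that an algorithm has memory $M$ and makes $M$ oracle calls per element, where $M$ is at least a suitable fixed power of $2kC$. We show that, up to a factor $O(\log^{2/3}(2kC))$, the best one-pass ratio for monotone objectives is $1/\Lambda$, where
\[
\Lambda=1+\min\left\{\Big(\frac{k}{\log M}\Big)^{1/2},\ \Big(\frac{C}{\log M}\Big)^{1/3}\right\}
\]
(Theorems~\ref{thm:many} and~\ref{thm:hard}). Thus the counting pass is worth a polynomial factor in utility. The algorithm builds one deterministic summary that serves all choices of bounds at once. For non-monotone objectives it loses in addition only a constant and the excess ratio $q$ of~\cite{source}, and $q\ge1-k/n$ under~\eqref{eq:prop}.

\paragraph{Robustness of the hardness} The dependence on $k$ remains tight for algorithms with unlimited computation that know the objective in advance. A polynomial loss is unavoidable for them even on maximum coverage (Theorem~\ref{thm:unlimited}). The hardness in terms of $C$ also survives any constant multiplicative slack in~\eqref{eq:prop} (Proposition~\ref{prop:slack}).

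\subsection{Additional related work}

Celis et al.~\cite{CHV} gave a $(1-1/e)$-approximation for the offline monotone problem. Later work treats exact quotas in streams~\cite{WFM} and fairness together with a matroid constraint~\cite{EFNTT,ETNV,MST,CRSVZ}, always with given bounds. Hajiaghayi et al.~\cite{HMM} recently showed that $0.3178$ is the optimal one-pass ratio in near-linear memory for partition matroids. Their instances have $k$ parts. Theorem~\ref{thm:few} shows that this barrier disappears when the number of parts is fixed.

Summarizing each color separately is a composable coreset problem, where a loss of about $\sqrt k$ is known~\cite{IMMM,BENW}. Those lower bounds rely on each part being summarized in ignorance of the others. Our hardness applies to algorithms that see all colors, and our $C^{1/3}$ guarantee exploits this ability. Deletion-robust summaries~\cite{KZK} also receive information late. Their size grows with the number of deleted elements, whereas a late bound can exclude a whole color.

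We build on several known ideas. The extendability matroid and the backup elements are from~\cite{source}. Thresholding with a guessed optimum is from~\cite{BMKK}, and accepting only a fraction of an element is used for non-monotone streams in~\cite{AEFNS}. The tickets of Section~\ref{sec:few} are the guessing step of Huang et al.~\cite{HKMY}, and exponential prices are standard in online packing~\cite{AAP}. Our hard instances combine the common core and private items of Dobzinski, Nisan and Oren~\cite{DNO} with a hidden low-rank set~\cite{GHIM,SF}, or with the matroid construction of Balcan and Harvey~\cite{BH}.

\section{Preliminaries}

The objective $f:2^V\to\mathbb R_{\ge0}$ is submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $n_c=|V_c|$. For numbers $w_i$ we write $w(J)=\sum_{i\in J}w_i$. We use the following lemma.

\begin{lemma}[{\cite[Lemma 2.2]{BFNS}}]\label{lem:sample}
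If a random set $R$ contains each element with probability at most $p$, then $\EE f(A\cup R)\ge(1-p)f(A)$ for every fixed set $A$.
\end{lemma}

\paragraph{Fair submodular maximization with late bounds} A set $S$ is \emph{feasible} if $|S|\le k$ and $\ell_c\le|S\cap V_c|\le u_c$ for all $c$. We assume that a feasible set exists, and let $\OPT$ be one of maximum value. The algorithm knows $k$ and $C$. It reads the elements with their colors once, and only then receives the bounds. The order and the bounds are arbitrary, but do not depend on the algorithm's coins. Our algorithms query $f$ only on elements that they hold, and we count their memory in stored elements and numbers. Our lower bounds count bits and allow queries on any set.

\paragraph{Extendable sets} A set is \emph{extendable} if it is contained in a feasible set. By~\cite{source}, the extendable sets form a matroid, and $S$ is extendable if and only if $|S\cap V_c|\le u_c$ for all $c$ and $\sum_c\max(|S\cap V_c|,\ell_c)\le k$. We write $S\preceq O$ if $|S\cap V_c|\le|O\cap V_c|$ for all $c$. If $O$ is extendable, then so is every $S\preceq O$.

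It suffices to find a good extendable set $S$, because the completion step of~\cite{source} also works with late bounds. During the stream we keep a reservoir sample of $\min(k,n_c)$ elements of each color. At the end we draw a uniform $\ell_c$-subset of this sample and add elements from it to $S$ until the lower bound is met. The result is feasible. By Lemma~\ref{lem:sample}, its expected value is at least $qf(S)$, where $q=1-\max_{c:n_c>0}\ell_c/n_c$ is the \emph{excess ratio}. For monotone $f$ nothing is lost, and the first $k$ elements of each color can replace the sample.

\paragraph{Guessing the scale} Let $O^*$ be an extendable set of maximum value. Then $f(O^*)\ge f(\OPT)$, and we may assume $f(O^*)>0$. This value depends on the bounds, so we must track a range of guesses for every color.

\begin{lemma}\label{lem:scale}
Let $\mathcal A_v$ be a one-pass procedure with a parameter $v>0$, and let $0<\eta\le1$. By running $O(C\log(2k/\eta))$ copies at a time, one can ensure the following. Let $v\ge f(O^*)/4$ be an integer power of two, and let $O_v=\{o\in O^*:f(o)\ge\eta v/k\}$. Then $f(O_v)\ge f(O^*)-\eta v$. If $O_v\neq\emptyset$, then a copy of $\mathcal A_v$ is alive at the end and has processed all elements of $O_v$.
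\end{lemma}
\begin{proof}
The inequality is subadditivity. Let $\nu_c$ be the largest singleton value of color $c$ so far, including the current element. Keep a copy for a power of two $v$ exactly when $\eta v/k\le\nu_c\le4v$ for some $c$, and give each element to all live copies. If color $c$ occurs in $O^*$, then its singletons are extendable, so $\nu_c\le f(O^*)\le4v$ at all times. Hence the copy for $v$ is alive from the first arrival of an element of $O_v$ onwards.
\end{proof}

\section{Warm-up: One Color at a Time}\label{sec:warm}

This section is informal and is not used in the proofs. Suppose that $f$ is monotone, and that the optimum takes one element from each of $r$ colors, each contributing value $1$. For every color, keep a list of at most $\lambda$ elements, each with marginal gain at least $1/2$ over the earlier ones in its list.

If most of the $r$ relevant lists do not fill up, then their union has value $\Omega(r)$. The union splits into $\lambda$ extendable sets, and one of them has value $\Omega(r/\lambda)$. If instead most lists fill up, then each full list offers a gain of $1/4$ to any set of value below $\lambda/4$, so greedy reaches value $\Omega(\min\{\lambda,r\})$. Taking $\lambda=\sqrt r$ loses a factor $O(\sqrt r)$.

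This loss can occur. The elements of the $r$ relevant colors may overlap heavily in a common core, with only a rare element of each color avoiding it. To recognize the rare elements one has to know which colors belong together. Hiding that information takes many decoy colors, which is why the answer depends on both $k$ and $C$.

\section{Monotone Streaming Algorithm for Few Colors}\label{sec:few}

The algorithm of~\cite{HKMY} guesses a marginal gain for each of the $k$ optimal elements. We replace these by a number of guesses that does not depend on $k$. Every color with a large quota has a price, which rises whenever we accept an element of that color. We would like to lower the price whenever another small fraction of the color's optimal elements has gone by. Guessing these moments as positions in the stream is too expensive. Instead we use the value of the current solution as a coarse clock, and lower the price at the last tick before the right moment.

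Let $1/\eps\ge2$ be an integer. Let $m$ be the least positive integer with
\begin{equation}\label{eq:m}
\eps m\ge2+\log_{1+\eps}(1+6mC/\eps),
\end{equation}
so that $m=O(\eps^{-2}\log(C/\eps))$. Put $L=6mC/\eps$ and $\rho=v/L$.

\begin{definition}
A \emph{program} declares some colors \emph{priced} and gives each of them a step $b_c\in\{1,2,4,\dots\}$ with $b_c\le k$. It also lists at most $2mC$ instructions, each attached to a \emph{checkpoint} in $\{0,\dots,L+2mC\}$. There are two kinds of instructions:
\begin{itemize}
\item $\textsc{Discount}(c)$, for a priced color $c$, divides its price $\Phi_c$ by $1+\eps$;
\item $\textsc{Ticket}(c,\theta)$, for an unpriced color $c$ and $\theta\in\{0,\rho,\dots,2L\rho\}$, opens a ticket $(c,\theta)$.
\end{itemize}
Instructions attached to the same checkpoint are executed in list order.
\end{definition}

\begin{algorithm}[ht]
\caption{\textsc{Priced-Streaming} for one program and one scale $v$}\label{alg:priced}
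\begin{algorithmic}[1]
\State $S\gets\emptyset$; $\Phi_c\gets\rho$ for all priced $c$; execute checkpoint $0$
\For{every arriving element $e$ of color $c$}
\State $w_e\gets f(e\mid S)$
\If{$c$ is priced and $w_e\ge\eps\Phi_c/b_c$}
\State $S\gets S+e$; $\Phi_c\gets\Phi_c+\eps\Phi_c/b_c$
\ElsIf{some open ticket $(c,\theta)$ has $\theta\le w_e$}
\State $S\gets S+e$; close that ticket
\EndIf
\If{$f(S)\ge v$ or $|S|=2k$} halt, keeping $S$
\EndIf
\If{a ticket was just closed, or $f(S)$ has grown by at least $\rho$ since the last checkpoint}
\State execute the next checkpoint
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We run Algorithm~\ref{alg:priced} for all programs and all live scales. When the bounds arrive, we compute for each run an extendable subset of its set $S$ of maximum $w$-weight, using the matroid greedy algorithm. We complete the heaviest of these subsets to a feasible solution.

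\begin{lemma}\label{lem:program}
Let $f$ be monotone, and let $O$ be a set of at most $k$ processed elements with $f(O)<2v$. Some program ends with a set $S$ such that $|S\cap V_c|\le(1+\eps)|O\cap V_c|$ for all $c$, and $f(S)\ge(f(O)-\eps v)/(2+\eps)$.
\end{lemma}

\begin{theorem}[Streaming, few colors]\label{thm:few}
For every $0<\eps\le1/2$ there is a deterministic one-pass $(1/2-\eps)$-approximation algorithm for fair monotone submodular maximization with late bounds. Its memory and its time per element are at most
\[
k\,(\log_2 2k)^{C+1}\cdot2^{O(C\eps^{-2}\log^2(C/\eps))}.
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:few}.

\section{Streaming Case with Many Colors}\label{sec:many}

When $C$ grows, the obstacle described in Section~\ref{sec:warm} cannot be avoided. In the next three statements, an $\alpha$-approximation algorithm may be randomized. It must return a feasible set of value at least $\alpha f(\OPT)$ with probability at least $2/3$.

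\begin{theorem}[Hardness]\label{thm:hard}
Let $M\ge2kC$. Consider a one-pass $\alpha$-approximation algorithm for monotone objectives and the proportional bounds~\eqref{eq:prop} that uses $M$ bits of memory and $M$ oracle calls per element. Then
\[
\alpha=O\left(\max\left\{\Big(\frac{\log M}{k}\Big)^{1/2},\Big(\frac{\log M}{C}\Big)^{1/3}\right\}\right).
\]
This holds even if $n$ is known in advance and the oracle calls after the stream are unlimited.
\end{theorem}

\begin{theorem}[Hardness with unlimited computation]\label{thm:unlimited}
Consider a one-pass $\alpha$-approximation algorithm for the proportional bounds that uses $M\ge2$ bits of memory, has unlimited time, and knows $f$ in advance on all elements that might arrive.
\begin{enumerate}
\item[(a)] For monotone objectives, $\alpha=O\big(\max\{((\log M)/k)^{1/2},((\log M)/C)^{1/5}\}\big)$. In particular, a constant ratio requires $M=2^{\Omega(\min(k,C))}$.
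\item[(b)] For every $b$ there is $\delta>0$ such that, for infinitely many $C$ and $k=C$, the bound $M\le C^b$ implies $\alpha=O(C^{-\delta})$ already for unweighted coverage functions.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:slack}
Fix $0\le\beta_1\le1\le\beta_2$. For $k\ge C^2$, Theorems~\ref{thm:hard} and~\ref{thm:unlimited}(a) also hold for the bounds $\ell_c=\lfloor\beta_1kn_c/n\rfloor$ and $u_c=\lceil\beta_2kn_c/n\rceil$.
\end{proposition}

The proofs are in Appendix~\ref{app:hard}. We now give an algorithm that matches Theorem~\ref{thm:hard}. It does not need monotonicity.

\subsection{Matching algorithm}

The warm-up is good when few colors carry the value of the optimum. When the value is spread over many colors, we let all colors compete against one common set. The danger is that colors which later turn out to be irrelevant make this set so valuable that it blocks the relevant ones. We avoid this by making the common set random. An accepted element joins it with just enough probability to raise its expected value by a prescribed small amount.

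A \emph{sieve} has a rate $p\le1/2$ and a list of \emph{buckets}. Each bucket has a color, a threshold $\tau>0$ and a capacity. The sieve maintains a random set $R$ explicitly, as a partition of the probability space $[0,1]$ into intervals with one set per interval. We write $x_+=\max(x,0)$.

\begin{algorithm}[ht]
\caption{\textsc{Thin-Sieve}}\label{alg:sieve}
\begin{algorithmic}[1]
\State $R\gets\emptyset$ with probability $1$
\For{every arriving element $e$ of color $c$}
\If{some non-full bucket of color $c$ has threshold $\tau\le\EE[f(e\mid R)_+]$}
\State store $e$ in one such bucket, and set $\tau_e\gets\tau$
\State find an event $E$ with $\Pr[E]\le p$ and $\EE[\mathbf 1_E\,f(e\mid R)]=p\tau$
\State add $e$ to $R$ on the event $E$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

To find $E$, sort the intervals by decreasing $f(e\mid R)$. The first $p$ units of probability contribute at least $p\tau$ to $\EE[f(e\mid R)_+]$. Take the shortest initial part that contributes exactly $p\tau$. All marginal gains on this part are positive, and at most one interval is split. So the sieve is deterministic, and the number of intervals exceeds the number of stored elements by at most one.

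Fix an integer $t\ge1$ and a scale $v$. Let $\mathcal T$ consist of the numbers $v,v/2,v/4,\dots$ that are at least $v/(16k)$, so that $h=|\mathcal T|=\lfloor\log_2k\rfloor+5$. Let $\lambda$ be the least positive integer such that
\[
\lambda^2t\ge\min(k,C)\qquad\text{or}\qquad\lambda^3t\ge Ch .
\]
We run the following sieves in parallel.
\begin{itemize}
\item \textbf{Local sieves.} Take any set of at most $t$ colors, and any choice of $k_c\in[k]$ and $\tau_c\in\mathcal T$ for these colors. For each such choice we run a sieve of rate $1/2$. It has one bucket per chosen color, with threshold $\tau_c$ and capacity $\lambda k_c$.
\item \textbf{The global sieve.} It has rate $1/(32\lambda)$. For every color and every $\tau\in\mathcal T$ it has a bucket with threshold $\tau$ and capacity $\lfloor v/(\lambda^2t\tau)\rfloor$.
\end{itemize}
The \emph{summary} is the set of all stored elements. When the bounds arrive, we run a constant-factor algorithm for the extendability matroid on the summary and complete its output.

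\begin{lemma}\label{lem:summary}
Let $O$ be a set of at most $k$ processed elements such that $f(O)\ge v$ and $f(A)\le4v$ for all $A\subseteq O$. Then the summary contains a set $S\preceq O$ with $f(S)\ge v/(1344\lambda)$.
\end{lemma}

\begin{theorem}[Streaming, many colors]\label{thm:many}
For every integer $t\ge1$ there is a one-pass algorithm for fair submodular maximization with late bounds that uses $(2kC)^{O(t)}$ memory and time per element. It is a deterministic $\Omega(1/\lambda)$-approximation for monotone objectives and an $\Omega(q/\lambda)$-approximation in expectation for non-monotone objectives, where
\[
\lambda=O\left(1+\min\left\{\Big(\frac{\min(k,C)}{t}\Big)^{1/2},\Big(\frac{C\log 2k}{t}\Big)^{1/3}\right\}\right).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:many}. Taking $t=\Theta(\log M/\log(2kC))$ gives $\lambda=O(\Lambda\log^{2/3}(2kC))$, as claimed in the introduction.\footnote{Counting bits instead of words does not affect the comparison. In the instances of Theorem~\ref{thm:hard}, names and rescaled values are integers of $O(\log M)$ bits. Each acceptance multiplies the common denominator of a sieve's interval lengths by one marginal value. So the memory changes only polynomially.}

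\section{Conclusion}

We determined what one pass can achieve when the fairness bounds depend on the data. With a fixed number of groups it attains the same ratio $1/2-\eps$ as without fairness, in near-linear memory. With many groups, an efficient algorithm must lose $\tilde\Theta(\min\{\sqrt k,C^{1/3}\})$, and need not lose more. Two exponents remain open. Under unlimited computation we only know that the exponent of $C$ lies between $1/5$ and $1/3$. For coverage functions our lower bound is polynomial, but we do not have a matching algorithm.

\section*{Broader Impact}

This work is theoretical. We did not optimize constants and ran no experiments. The results suggest that a system which must represent many small groups, such as intersections of several attributes, should obtain the group counts before it starts discarding data. They concern only fairness expressed through counts of disjoint groups.

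\appendix

\section{Few Colors -- Proofs}\label{app:few}

\subsection{Proof of Lemma~\ref{lem:program}}

Let $k_c=|O\cap V_c|$. Declare $c$ priced if $k_c\ge m$, and let $b_c$ be the power of two with $k_c/(2m)<b_c\le k_c/m$. For a priced color, cut $O\cap V_c$ in stream order into $\lceil k_c/b_c\rceil\le2m$ consecutive \emph{pieces} of size at most $b_c$. For an unpriced color, each element of $O\cap V_c$ is a piece. Order all pieces as $Q_1,\dots,Q_J$ by the arrival times $t_1<\dots<t_J$ of their last elements. We have $J\le2mC$.

We construct programs $\Pi_0,\dots,\Pi_J$ with these steps $b_c$. The program $\Pi_0$ has no instructions, and $\Pi_j$ appends one instruction to $\Pi_{j-1}$. This instruction concerns the color of $Q_j$. It is a discount if that color is priced, and a ticket otherwise.

\paragraph{Size} Every program of this form satisfies the size bound. An unpriced color has at most $k_c$ tickets. For a priced color, suppose that $s\ge1$ elements are accepted, and consider the moment just before the last of them. Each price increase is at most the accompanying increase of $f(S)$, and $f(S)<v$. Hence $\Phi_c\le\rho+v=\rho(1+L)$. On the other hand, $(1+\eps/b_c)^{b_c}\ge1+\eps$ and there are at most $k_c/b_c+1$ discounts. Hence
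\[
\Phi_c\ge\rho(1+\eps)^{(s-1)/b_c-k_c/b_c-1}.
\]
With~\eqref{eq:m}, this gives
\[
s\le k_c+1+b_c\big(1+\log_{1+\eps}(1+L)\big)\le k_c+\eps mb_c\le(1+\eps)k_c .
\]
In particular, $|S|<2k$. So if one of our programs halts, then it has $f(S)\ge v\ge f(O)/2$ and we are done. From now on we assume that none of them halts.

\paragraph{Construction} We maintain the following invariant.
\begin{quote}
In the run of $\Pi_j$, all instructions are executed and all tickets are closed by the end of time $t_j$.
\end{quote}
Given $\Pi_{j-1}$, let $S'_j$ be its set at the end of time $t_j$. Let $i_j$ be the last checkpoint that it has executed by then, and let $S_j\subseteq S_j'$ be its set at that checkpoint. By the checkpoint rule,
\begin{equation}\label{eq:tick}
f(S'_j)<f(S_j)+\rho .
\end{equation}
Fewer than $L$ checkpoints are caused by growth and at most $2mC$ by tickets, so $i_j\le L+2mC$. Attach the new instruction to checkpoint $i_j$. If $Q_j=\{o\}$ has an unpriced color, use the threshold $\theta=\rho\lfloor f(o\mid S'_j)/\rho\rfloor$. This is allowed because $f(o)<2v=2L\rho$.

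We check the invariant. The runs of $\Pi_{j-1}$ and $\Pi_j$ coincide until the new instruction is executed, which happens by the end of time $t_j$. Closing a ticket causes a checkpoint. So, by the invariant for $j-1$, all old instructions have been executed and all old tickets closed before the new instruction. If the new instruction is a ticket, then the two runs continue to coincide while it is open. The run of $\Pi_{j-1}$ has no open ticket when $o$ arrives, so it rejects $o$ and holds $S'_j$ at that moment. Therefore, if the new ticket is still open then, $o$ closes it. This proves the invariant.

Each instruction is thus executed after all earlier ones. It follows that in every $\Pi_{j'}$ with $j'\ge j$, instruction $j$ is executed at the same time, with the same prices and with the same set $S_j$.

\paragraph{Value} Let $\pi_j$ be the threshold $\theta$ if instruction $j$ is a ticket, and the amount by which the price drops if it is a discount. We claim that
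\begin{equation}\label{eq:piece}
f(Q_j\mid S_j)\le(1+\eps)\pi_j+2\rho .
\end{equation}
By monotonicity and~\eqref{eq:tick}, we have $f(Q_j\mid S_j)\le\rho+f(Q_j\mid S'_j)$. For a ticket, $f(Q_j\mid S'_j)\le\pi_j+\rho$, which gives~\eqref{eq:piece}.

For a discount of color $c$, let $\Phi$ be the price just before it, so that $(1+\eps)\pi_j=\eps\Phi$. Consider the run of $\Pi_{j-1}$. By~\eqref{eq:tick}, its price for $c$ at the end of time $t_j$ is at most $\Phi+\rho$. All its discounts of $c$ are executed by the end of the previous piece of color $c$. So the price does not decrease while $Q_j$ arrives. Every $o\in Q_j\setminus S'_j$ was therefore rejected at a price of at most $\Phi+\rho$, and submodularity gives $f(o\mid S'_j)\le\eps(\Phi+\rho)/b_c$. Since $|Q_j|\le b_c$, we get $f(Q_j\mid S'_j)\le\eps\Phi+\rho$. This proves~\eqref{eq:piece}.

Let $S$ be the final set of $\Pi_J$. Every accepted element raises $f(S)$ by at least its price increase or its ticket threshold, and every ticket is closed. Prices start at $\rho$ and stay positive, so the total of all drops exceeds the total of all increases by at most $C\rho$. Hence $\sum_j\pi_j\le f(S)+C\rho$. As $S_j\subseteq S$ for all $j$,
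\begin{align*}
f(O)&\le f(S)+\sum_{j=1}^Jf(Q_j\mid S_j)\\
&\le(2+\eps)f(S)+(1+\eps)C\rho+4mC\rho\\
&\le(2+\eps)f(S)+6mC\rho=(2+\eps)f(S)+\eps v .
\end{align*}
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:few}}

Apply Lemma~\ref{lem:scale} with $\eta=\eps$, and let $v$ be the power of two with $v\le f(O^*)<2v$. Then $(1-\eps)f(O^*)\le f(O_v)<2v$. By Lemma~\ref{lem:program} for $O=O_v$, some run ends with a set $S$ that satisfies the size bound and has
\[
w(S)=f(S)\ge\frac{1-2\eps}{2+\eps}f(O^*).
\]
In each color $c$, keep only the $|O_v\cap V_c|$ heaviest elements of $S$, or all of them if there are fewer. The result is extendable and has weight at least $w(S)/(1+\eps)$. In any run, submodularity gives $f(A)\ge w(A)$ for every subset $A$ of its set. The output therefore has value at least
\[
\frac{1-2\eps}{(2+\eps)(1+\eps)}f(O^*)\ge\Big(\frac12-2\eps\Big)f(\OPT).
\]

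There are at most $(\log_2k+2)^C\cdot L^{O(mC)}$ programs and $O(C\log(2k/\eps))$ live scales. Each run stores $O(k+mC)$ elements and numbers, and the backups take $Ck$ more. Since $\log L=O(\log(C/\eps))$, rescaling $\eps$ proves the theorem. \qed

\section{Many Colors -- Proofs}\label{app:many}

\subsection{Properties of a sieve}

\begin{lemma}\label{lem:sieve}
Let $K$ be the set stored by a sieve of rate $p$, and let $R\subseteq K$ be its final random set.
\begin{enumerate}
\item[(a)] Every element lies in $R$ with probability at most $p$.
\item[(b)] $\EE f(R)=p\,\tau(K)$, and $\EE f(R\cap S)\ge p\,\tau(S)$ for every $S\subseteq K$.
\item[(c)] If a bucket of color $c$ and threshold $\tau$ is not full at the end, then $\EE[f(e\mid R)_+]<\tau$ for every processed element $e\notin K$ of color $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds by construction. Let $R_e$ be the random set just before $e$ arrives. Telescoping in stream order and using submodularity gives $f(R\cap S)\ge\sum_{e\in S}\mathbf 1_{e\in R}\,f(e\mid R_e)$, with equality for $S=K$. The term of $e$ has expectation $p\tau_e$, which proves (b). In (c), the element was rejected while the bucket had room, so $\EE[f(e\mid R_e)_+]<\tau$. Finally, $R_e\subseteq R$.
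\end{proof}

\subsection{Proof of Lemma~\ref{lem:summary}}

Let $Z$ be the largest value of a subset $S\preceq O$ of the summary. Write $O_c=O\cap V_c$, $k_c=|O_c|$ and $O_J=\bigcup_{c\in J}O_c$. Let $w_c=f(O_c\mid O_1\cup\dots\cup O_{c-1})$. These numbers sum to $f(O)\ge v$. By submodularity, $w(J)\le f(O_J)\le4v$ for every set $J$ of colors.

Let $G$ be the set of colors with $k_c\ge1$ and $w_c\ge k_cv/(2k)$. Then $w(G)\ge v/2$. For $c\in G$, choose $\tau_c\in\mathcal T$ with $w_c/(8k_c)<\tau_c\le w_c/(4k_c)$, and put $a_c=k_c\tau_c$. We have
\begin{equation}\label{eq:a}
v/16\le a(G)\le v\qquad\text{and}\qquad4a(J)\le f(O_J)\quad\text{for all }J\subseteq G .
\end{equation}
If $\lambda^2t\ge\min(k,C)$, call all colors of $G$ \emph{heavy}. Otherwise $\lambda^3t\ge Ch$, and we call $c\in G$ heavy if $a_c>v/(\lambda^2t)$ and \emph{light} if not. In both cases there are at most $\lambda^2t$ heavy colors. We bound $a(G)$ in four parts, according to whether a color is heavy and whether its bucket fills up.

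\paragraph{Buckets that do not fill up} Take one or more sieves whose sets of colors are disjoint. Let $K$ be the union of their stored sets, and let $R$ be the union of independent draws of their random sets. Suppose that every color $c$ of some $J\subseteq G$ has a non-full bucket of threshold $\tau_c$ in one of these sieves. Put $A=O_J\setminus K$. By Lemmas~\ref{lem:sample} and~\ref{lem:sieve} and submodularity,
\[
\tfrac12f(A)\le\EE f(A\cup R)\le\EE f(R)+\sum_{o\in A}\EE[f(o\mid R)_+]\le\EE f(R)+a(J).
\]
Also $4a(J)\le f(O_J\cap K)+f(A)\le Z+f(A)$. Together these give
\begin{equation}\label{eq:nonfull}
a(J)\le Z/2+\EE f(R).
\end{equation}

\paragraph{Light colors} Suppose that there are light colors, so that $\lambda^3t\ge Ch$. Consider the global sieve. It has $Ch$ buckets, and the thresholds of the elements in any one bucket sum to at most $v/(\lambda^2t)$. By Lemma~\ref{lem:sieve}(b),
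\[
\EE f(R)\le\frac1{32\lambda}\cdot\frac{Chv}{\lambda^2t}\le\frac v{32}.
\]
Let $G_1$ consist of the light colors $c$ whose bucket of threshold $\tau_c$ is not full, and let $G_2$ consist of the other light colors. The bucket of a light color has capacity at least $k_c$. Choosing $k_c$ elements from it for each $c\in G_2$ gives a set $S\preceq O$ with $\tau(S)=a(G_2)$. Hence $Z\ge\EE f(R\cap S)\ge a(G_2)/(32\lambda)$. With~\eqref{eq:nonfull}, we obtain
\begin{equation}\label{eq:light}
a(G_1)\le Z/2+v/32,\qquad a(G_2)\le32\lambda Z .
\end{equation}
These inequalities are trivial if there are no light colors.

\paragraph{Heavy colors} Split the heavy colors into blocks $H_1,\dots,H_s$ of size at most $t$, where $s\le\lambda^2$. For block $H_j$, consider the local sieve with the parameters $(k_c,\tau_c)_{c\in H_j}$. Let $K_j$ be its stored set and $R_j$ its random set, drawn independently for different $j$. Let $G_3$ consist of the heavy colors whose bucket is not full, and let $G_4$ consist of the other heavy colors.

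By the choice of capacities, $K_j$ can be partitioned into $\lambda$ sets $K_j^1,\dots,K_j^\lambda\preceq O$. The blocks have disjoint colors. So $R=\bigcup_jR_j$ is always a union of $\lambda$ sets that are $\preceq O$, and $f(R)\le\lambda Z$. By~\eqref{eq:nonfull},
\begin{equation}\label{eq:heavy1}
a(G_3)\le(\lambda+1/2)Z .
\end{equation}
For $G_4$, choose $i_1,\dots,i_s\in[\lambda]$ uniformly and independently. Let $S_0=\emptyset$ and $S_j=S_{j-1}\cup(R_j\cap K_j^{i_j})$. Every $S_j$ satisfies $S_j\preceq O$, so $f(S_j)\le Z$. The set $S_{j-1}$ is independent of $R_j$ and contains each element with probability at most $1/2$. By Lemmas~\ref{lem:sample} and~\ref{lem:sieve}(b),
\[
\EE f(R_j\cup S_{j-1})\ge\tfrac12\EE f(R_j)=\tfrac14\tau(K_j)\ge\tfrac\lambda4\,a(G_4\cap H_j).
\]
Submodularity gives $\sum_if(R_j\cap K_j^i\mid S_{j-1})\ge f(R_j\mid S_{j-1})$. Therefore
\[
\EE f(S_j)-\EE f(S_{j-1})\ge\frac1\lambda\EE f(R_j\mid S_{j-1})\ge\frac{a(G_4\cap H_j)}4-\frac Z\lambda .
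\]
Summing over the $s\le\lambda^2$ blocks yields $Z\ge a(G_4)/4-\lambda Z$, that is,
\begin{equation}\label{eq:heavy2}
a(G_4)\le4(\lambda+1)Z .
\end{equation}

Adding \eqref{eq:light}, \eqref{eq:heavy1} and~\eqref{eq:heavy2}, and using~\eqref{eq:a}, we get
\[
v/16\le v/32+(37\lambda+5)Z\le v/32+42\lambda Z .
\]
Hence $Z\ge v/(1344\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

Apply Lemma~\ref{lem:scale} with $\eta=1$, and let $v$ be the power of two with $2v\le f(O^*)<4v$. Then $f(O_v)\ge v$. Every subset of $O_v$ is extendable and so has value below $4v$. By Lemma~\ref{lem:summary}, the union of the summaries of all live scales contains an extendable set of value $\Omega(f(\OPT)/\lambda)$.

Now restrict the extendability matroid to this union. For monotone $f$, the greedy algorithm is a $1/2$-approximation. For non-monotone $f$, the algorithm of~\cite{FKK} is a $1/(3+2\sqrt2)$-approximation in expectation. Completion costs nothing in the first case and a factor $q$ in the second.

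For each of the $O(C\log2k)$ live scales there are at most $(Ckh+1)^t$ local sieves and one global sieve. Since $\lambda\le k$, each sieve uses $\operatorname{poly}(k,C)$ memory and time per element. \qed

\section{Hardness -- Proofs}\label{app:hard}

We use the following form of the Chernoff bound. If a sum of independent $[0,1]$-valued variables has mean at most $s/6$, then it is at least $s$ with probability at most $2^{-s}$.

\subsection{A common reduction}

Let $U=[C-1]\times[N]$. The element $(c,y)$ has color $c$ and \emph{label} $y$.

\begin{definition}
An \emph{$(r,\Gamma)$-trap} is a random triple $(x,I,f)$. Here $x$ is uniform in $[N]$, the set $I\subseteq[C-1]$ has size $r\ge1$, and $f$ is a normalized monotone submodular function on $U$. We require that always
\begin{enumerate}
\item[(T1)] $f(e)\le1$ for all $e\in U$;
\item[(T2)] $f(I\times\{x\})=r$;
\item[(T3)] $f(S)\le(r+|S|)/\Gamma$ for all $S\subseteq I\times([N]\setminus\{x\})$.
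\end{enumerate}
The trap is \emph{$Q$-hidden} if there is a fixed function $f_0$ such that $\Pr[f(S)\ne f_0(S)]\le1/(10Q)$ for every fixed $S\subseteq U$.
\end{definition}

If $f$ is not random, then the trap is $Q$-hidden for every $Q$.

\begin{lemma}\label{lem:reduction}
Suppose that a $Q$-hidden $(r,\Gamma)$-trap exists with $r<k$ and $N\ge10M$. Consider a one-pass $\alpha$-approximation algorithm for the proportional bounds that uses $M$ bits of memory and makes at most $Q$ oracle calls during the first $|U|$ elements. Then $\alpha\le2/\Gamma+1/r$.
\end{lemma}
\begin{proof}
We describe a random input. By averaging, we may fix the algorithm's coins.

\emph{The stream.} Let $W=|U|$. Give each $e\in U$ a uniform tag $z_e\in\{0,1\}^{20}$, independently of everything else. The stream begins with the elements named $(e,z_e)$, in a fixed order. The objective ignores tags. The oracle answers for every possible tag, so it reveals nothing about $z$. The output, however, must consist of elements that actually arrived. The rest of the stream consists of dummy elements, whose marginal gain is always zero. First we pad each color of $I$ to exactly $W$ elements. Then we add elements of color $C$ until $n=kW$.

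The colors outside $I\cup\{C\}$ have fewer than $W$ elements in total. Hence $\ell_c=u_c=1$ for $c\in I$, we have $k-r-1\le\ell_C\le k-r$, and all other lower bounds are zero. So $I\times\{x\}$ together with $\ell_C$ dummies is feasible and has value $r$. Every feasible set has at most one element whose color is outside $I\cup\{C\}$. By (T1) and (T3), a feasible set with no element of label $x$ has value at most $2r/\Gamma+1$. It remains to show that, with probability less than $2/3$, the output is feasible and contains an element of label $x$.

\emph{The memory.} Let $\sigma$ be the memory state after the first $W$ elements when the oracle is $f_0$. It is a function of $z$. Given $z$, the queries of this run are fixed. By a union bound, the real run also reaches $\sigma$, except with probability at most $1/10$. Let $S$ be the output obtained by continuing from $\sigma$ with the real oracle and the real rest of the stream. It is a function of $(\sigma,x,I,f)$.

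Given the value of $\sigma$, call $e\in U$ \emph{remembered} if some value of $z_e$ has conditional probability at least $1/10$. In that case the conditional distribution of $z_e$ has entropy at most $1+0.9\cdot20=19$ bits. By subadditivity of entropy,
\[
\sum_{e\in U}\big(20-H(z_e\mid\sigma)\big)\le H(z)-H(z\mid\sigma)\le M .
\]
So the expected number of remembered elements is at most $M$. The label $x$ is uniform and independent of $\sigma$. Thus some remembered element has label $x$ with probability at most $M/N\le1/10$.

Finally, $z$ is independent of $(x,I,f)$ given $\sigma$. If $S$ names an element of $U$ that is not remembered, then the first such element has the correct tag with probability below $1/10$. Altogether, the probability in question is at most $3/10$.
\end{proof}

The next two proofs use the same set system. Let $g\ge2$ be a power of two. Let $\Omega=\mathbb F_g^d$, where $d$ is minimal such that $\Omega$ has $N$ distinct linear hyperplanes $A_1,\dots,A_N$. Let $\mu$ be the uniform measure with $\mu(\Omega)=g$. Then $\mu(A_y)=1$, and $\mu(A_x\cap A_y)=1/g$ for $x\ne y$. Give each color its own copy of $(\Omega,\mu)$, and define
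\[
A(S)=\bigcup_{(c,y)\in S}\{c\}\times A_y,\qquad B(I,x)=I\times(\Omega\setminus A_x).
\]
The set $B(I,x)$ is the common core. The set $A(I\times\{x\})$ has measure $r$ and avoids it, while
\begin{equation}\label{eq:core}
\mu\big(A(S)\setminus B(I,x)\big)\le|S|/g\qquad\text{for }S\subseteq I\times([N]\setminus\{x\}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $N=10M$ and $T=\lceil\log_2M\rceil$. Let $g$ be the largest power of two with $g^2T<k$ and $g^3T<C$. If there is no such $g\ge2$, the claim is trivial. Put $r=g^2T$.

Fix $r$ disjoint groups of $g$ colors in $[C-1]$. Form $I$ by picking one color from each group, uniformly and independently, and pick $x\in[N]$ uniformly. With $B=B(I,x)$, define
\begin{align*}
f(S)&=\min\Big\{r,\ \mu(A(S)\setminus B)+\min\{\mu(A(S)\cap B),\,6r/g\}\Big\},\\
f_0(S)&=\min\{r,\ \mu(A(S))\}.
\end{align*}
Sums and truncations of monotone submodular functions are monotone submodular, so $f$ is too. Properties (T1) and (T2) are immediate, and~\eqref{eq:core} gives (T3) with $\Gamma=g/6$.

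We show that the trap is hidden. Fix $S$, and fix $X\subseteq A(S)$ with $\mu(X)=f_0(S)$. This is possible because every point has measure $g^{1-d}$ and $r$ is an integer. If $\mu(X\cap B)\le6r/g$, then $f(S)\ge\mu(X)=f_0(S)\ge f(S)$, so the two functions agree on $S$. Now
\[
\frac{\mu(X\cap B)}g\le\sum_{c\in I}\frac{\mu(X\cap(\{c\}\times\Omega))}g .
\]
The right side is a sum of $r$ independent $[0,1]$-valued variables, with mean at most $\mu(X)/g^2\le T$. It exceeds $6r/g^2=6T$ with probability at most $2^{-6T}\le M^{-6}$.

The algorithm makes at most $Q=10M^3$ calls during the first $|U|\le10M^2$ elements. Since $C>8$, we have $M\ge10$ and $M^{-6}\le1/(10Q)$. Lemma~\ref{lem:reduction} gives $\alpha\le12/g+1/r\le13/g$. By the maximality of $g$, we have $1/g\le2\max\{(T/k)^{1/2},(T/C)^{1/3}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:unlimited}(a)}

We build one function that contains the cores of all labels at once. The construction adapts that of~\cite{BH}, and we prove the properties we need directly.

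Let $N=10M$ and $T=\lceil\log_2N\rceil+2$. Let $g$ be the largest power of two with $g^2T<k$ and $12g^5T<C$. Again we may assume $g\ge2$. Put $r=g^2T$, and fix $r$ disjoint groups of $12g^3$ colors in $[C-1]$. Form sets $I_1,\dots,I_N$ independently, each by picking one uniform color from every group.

For $J\subseteq[N]$, let $\kappa(J)=r|J|-|\bigcup_{y\in J}I_y|$ be the number of repeated picks. Suppose $1\le|J|\le2g$, and expose the $r|J|$ picks one at a time. Each repeats an earlier one with conditional probability at most $1/(6g^2)$. So $\kappa(J)$ is dominated by a binomial variable of mean $T|J|/6$, and
\[
\Pr[\kappa(J)\ge T|J|]\le2^{-T|J|}\le(4N)^{-|J|}.
\]
These probabilities sum to less than $1$. We can therefore fix the sets $I_y$ so that $\kappa(J)\le T|J|$ whenever $|J|\le2g$.

Let $B_y=B(I_y,y)$ and $B_J=\bigcup_{y\in J}B_y$. For $X\subseteq[C-1]\times\Omega$, define
\[
\Psi(X,J)=\mu(X\cup B_J)+\sum_{y\in J}\big(2gT-\mu(B_y)\big),\qquad
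\varphi(X)=\min\Big\{r,\ \min_{|J|\le g}\Psi(X,J)\Big\}.
\]
Each color has measure $g$, so $\sum_{y\in J}\mu(B_y)-\mu(B_J)\le g\,\kappa(J)$. Consequently,
\begin{equation}\label{eq:psi}
\Psi(X,J)\ge\mu(X\setminus B_J)+gT|J|\qquad\text{for }|J|\le2g .
\end{equation}
Hence $\varphi$ is non-negative, normalized and monotone. Moreover, $\varphi(X)\le\Psi(X,J)$ for \emph{all} $|J|\le2g$, because $\Psi(X,J)\ge r$ when $g<|J|\le2g$.

We check that $\varphi(X)+\varphi(X')\ge\varphi(X\cup X')+\varphi(X\cap X')$. If $\varphi(X)=r$ or $\varphi(X')=r$, this follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two minima. As a function of the pair $(X,J)$, $\Psi$ is a coverage function plus a modular function, so it is submodular. Since $|J\cup J'|\le2g$,
\[
\varphi(X)+\varphi(X')\ge\Psi(X\cup X',J\cup J')+\Psi(X\cap X',J\cap J')\ge\varphi(X\cup X')+\varphi(X\cap X').
\]
Thus $f(S)=\varphi(A(S))$ is a fixed monotone submodular function.

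Pick $x$ uniformly and let $I=I_x$. Taking $J=\emptyset$ gives (T1). Taking $J=\{x\}$ and using~\eqref{eq:core} gives $f(S)\le(2r+|S|)/g$ for the sets in (T3), so (T3) holds with $\Gamma=g/2$. For (T2), let $X=I_x\times A_x$. Then $\Psi(X,\emptyset)=r$. Suppose $1\le|J|\le g$. The set $X$ avoids $B_x$, so it meets $B_J$ only in colors that $I_x$ shares with some $I_y$, $y\in J\setminus\{x\}$. There are at most
\[
\kappa(J\cup\{x\})\le T(|J|+1)\le gT|J|
\]
such colors, and $X$ has measure $1$ in each. By~\eqref{eq:psi}, $\Psi(X,J)\ge r$. This proves (T2).

Lemma~\ref{lem:reduction} gives $\alpha\le5/g$, and the maximality of $g$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:unlimited}(b)}

Fix an integer $a\ge200$ with $a/400>(b/2)\ln(8a)$. Let $m$ be large and even, and put $N=\lfloor e^{ma/400}\rfloor$.

We first choose binary $m\times a$ matrices $\xi^1,\dots,\xi^N$ such that, on every set of $m/2$ rows, any two of them differ in at least a $0.4$ fraction of the entries. For random matrices, Hoeffding's inequality bounds the probability of failure by $N^22^me^{-ma/100}\le(2/e)^m<1$. So such matrices exist.

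The items to be covered are the vectors $\omega\in([a]\times\{0,1\})^m$. A coordinate $\omega_i=(j,\beta)$ \emph{agrees} with label $y$ if $\beta=\xi^y_{ij}$. The colors in $[C-1]$ are the partial vectors that specify exactly $m/2$ coordinates. Thus
\[
C=1+\binom m{m/2}(2a)^{m/2}\le(8a)^{m/2}.
\]
The element $(c,y)$ covers the items that extend $c$ and whose other $m/2$ coordinates all disagree with $y$. There are $a^{m/2}$ such items. Let $f(S)$ be the number of items covered by $S$, divided by $a^{m/2}$. Then (T1) holds.

Pick $x$ uniformly, and let $I$ consist of the colors all of whose specified coordinates agree with $x$. Then $r=\binom m{m/2}a^{m/2}<C=k$. If $c\in I$ and $(c,x)$ covers an item, then $c$ consists of exactly those coordinates of the item that agree with $x$. So the elements of $I\times\{x\}$ cover disjoint sets, and (T2) holds.

For (T3), let $B$ be the set of items with at least $0.6m$ coordinates that agree with $x$. By Hoeffding's inequality,
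\[
|B|/a^{m/2}\le e^{-m/50}\,2^ma^{m/2}\le e^{-m/50}(m+1)\,r .
\]
Let $c\in I$ and $y\ne x$, and take a uniform item covered by $(c,y)$. The $m/2$ coordinates specified by $c$ agree with $x$. The other $m/2$ coordinates are independent. Each of them agrees with $x$ exactly when it points to an entry where $\xi^x$ and $\xi^y$ differ, so at least $0.2m$ of them agree in expectation. The item lies outside $B$ only if fewer than $0.1m$ of them agree, which has probability at most $e^{-m/25}$. Hence (T3) holds with $\Gamma=e^{m/50}/(m+1)$.

By the choice of $a$, we have $N\ge10C^b$ for large $m$. The function $f$ is fixed, so Lemma~\ref{lem:reduction} gives $\alpha=O(e^{-m/100})=O(C^{-\delta})$ with $\delta=1/(50\ln(8a))$. \qed

\subsection{Proof of Proposition~\ref{prop:slack}}

We use the same traps and change the stream of Lemma~\ref{lem:reduction}. Let $s=\lfloor k/r\rfloor$. The stream begins with $s$ disjoint, independently tagged copies of $U$, and the objective is the sum of $f$ over the copies. Then every color of $I$ receives the same large number of dummies.

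As this number grows, $kn_c/n$ tends to $0$ for $c\notin I$. For $c\in I$ it tends to $k/r$ and never exceeds it. So eventually $\ell_c=0$ and $u_c\le1$ outside $I$, and $\ell_c\le s\le u_c$ in $I$. The $s$ copies of $I\times\{x\}$ then form a feasible set of value $sr\ge k/2$. By (T1) and (T3), a feasible set with no element of label $x$ has value at most $(sr+k)/\Gamma+C$. This is at most $3k/\Gamma$, since $\Gamma\le C$ and $k\ge C^2$.

The argument about remembered elements is unchanged. For Theorem~\ref{thm:hard}, each oracle call now evaluates $f$ on $s$ sets. The first part of the stream thus causes at most $s^2|U|M\le10M^4$ evaluations. One of them differs from $f_0$ with probability at most $10M^{-2}\le1/10$. We conclude as before that $\alpha\le6/\Gamma$. \qed

\end{document}
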